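\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{definition}{Definition}[section]

\newcommand{\PG}{\operatorname{PG}}
\newcommand{\AG}{\operatorname{AG}}
\newcommand{\PGL}{\operatorname{PGL}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\textbf{On the long codes of small redundancy\\ with the most minimal codewords}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
  We ask which linear codes have the most minimal codewords when the redundancy is fixed and the length is sufficiently large. For binary codes of redundancy $5$ we show that they arise from the extended Hamming code of length $16$ by repeating parity check columns, and we give the exact maximum. For redundancy $3$ we answer the question over every finite field: the repeated columns form a projective base for $q=2$, an affine plane for $q=3$, and the projective plane for $q\ge 4$. For redundancy $4$ we answer it for $q=2$ and for all sufficiently large $q$.
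\end{abstract}

\section{Introduction}

A nonzero word of a linear code is called minimal if its support is minimal, under inclusion, among the supports of the nonzero codewords. Such words serve as test sets in decoding \cite{Agrell,AB} and describe the access structures of secret sharing schemes \cite{Massey}. The largest number $M_q(n,k)$ of them in an $[n,k]_q$ code, counted up to scalars, was studied in \cite{Maxmin2,Maxmin}, following work on circuits of matroids \cite{DSL}.

Dela Cruz and Kurz \cite{CK} considered binary codes of fixed redundancy $t=n-k$. They determined $M_2(k+2,k)$, built good codes for every $t$ from a projective base, and conjectured that these give the leading term of $M_2(k+t,k)$. They also computed $M_2(n,k)$ for $n\le 15$. For $t=5$ their values are
\begin{equation}
  1,\ 3,\ 7,\ 15,\ 30,\ 52,\ 90,\ 151,\ 245,\ 385. \label{eq_diagonal}
\end{equation}
The last one is attained by a shortened extended Hamming code. This suggests the following question. A long code of fixed redundancy has to repeat its parity check columns. Are the best ones obtained by repeating the columns of a classical code, such as the Hamming or the extended Hamming code, and how does the answer depend on the field?

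Our main result concerns binary codes with $t=5$. For all sufficiently large $k$, every code attaining $M_2(k+5,k)$ repeats the $16$ parity check columns of the extended Hamming code as evenly as possible. This yields an exact formula for large $k$, which also reproduces all ten numbers in (\ref{eq_diagonal}). Again for sufficiently large length, we find the repeated columns for $t=3$ and every $q$, and for $t=4$ when $q=2$ or $q$ is sufficiently large. For $t=3$ the Hamming code is the answer precisely when $q\ge4$, and then every multiple of its length is covered, not only the large ones. The leading term conjectured in \cite{CK} turns out to be correct for $t=3,4$ and too small for $t=5$ and all $t\ge 7$. We do not determine the maximum for any $t\ge6$, and we do not make ``sufficiently large'' explicit.

The leading coefficient of $M_q(k+t,k)$ is a hypergraph Lagrangian. For $q=2$ the hypergraph is a partial Steiner system. Hence the coefficient for $t=3$ also follows from work of Sidorenko \cite{Sidorenko}, while results of Frankl and F\"uredi \cite{FF} bound it by $6/11^4$ for $t=4$ and by $11/12^5$ for $t=5$. The true values are $1/5^5$ and $448/16^6$. The analogous problem for bases in place of circuits is solved by the full projective geometry in every dimension, see \cite{Alon,EIL,Kovacevic,PWW}. We borrow the idea of projecting from a point from \cite{EIL,PWW}. For $t=5$ we combine it with a polynomial bound in the spirit of Delsarte \cite{Delsarte}.

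\section{Preliminaries}

Let $C$ be an $[n,k]_q$ code with redundancy $t=n-k\ge2$, and let $M(C)$ be its number of minimal codewords up to scalar multiples. We call $C$ \emph{extremal} if $M(C)=M_q(n,k)$. The supports of the minimal codewords are the minimal dependent sets of columns of a parity check matrix, and each support determines its word up to a scalar \cite{AB}.

Fix a $t\times n$ parity check matrix. Let $b_0$ be the number of zero columns and $b_x$ the number of columns that represent the point $x$ of $\PG(t-1,q)$. A \emph{circuit} is a minimal dependent set of points. It has between $3$ and $t+1$ elements, and the circuits with $t+1$ elements are the \emph{projective bases}. We have
\begin{equation}
  M(C)=b_0+\sum_x\binom{b_x}{2}+\sum_{T\text{ circuit}}\ \prod_{x\in T}b_x. \label{eq_M}
\end{equation}
For $q=2$ this is the parity check form of \cite[Theorem 3.10]{CK}. In that case we identify points with nonzero vectors, so that a projective base consists of a basis of $\mathbb{F}_2^t$ and its sum.

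\begin{definition}
  Let $S$ be a set of points. We call $C$ a \emph{balanced repetition} of $S$ if all columns represent points of $S$ and $|b_x-b_y|\le1$ for all $x,y\in S$.
\end{definition}

Three kinds of sets $S$ will occur. A projective base gives the construction of \cite{CK}. The whole of $\PG(t-1,q)$ belongs to the Hamming code. The complement $\AG(t-1,q)$ of a hyperplane belongs, for $q=2$, to the extended Hamming code.

\section{Relations between extremal codes and distributions of points}

Let $\mu$ be a probability distribution on the points of $\PG(t-1,q)$ and let $X_1,X_2,\dots$ be independent samples from $\mu$. We write $p_j=\sum_x\mu_x^j$.

\begin{definition}
  Let $F(\mu)$ be the probability that $X_1,\dots,X_{t+1}$ form a projective base, $g(x)$ the probability that $X_1,\dots,X_t,x$ do so, and $B(\mu)$ the probability that $X_1,\dots,X_t$ form a basis. The maximum of $F$ is denoted by $\lambda_q(t)$, and a distribution attaining it is called \emph{optimal}.
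\end{definition}

We regard $F$ as a homogeneous multilinear polynomial of degree $t+1$. It satisfies $\partial F/\partial\mu_x=(t+1)g(x)$ and $F=\sum_x\mu_xg(x)$. Lagrange multipliers therefore give
\begin{equation}
  g(x)=F(\mu)\qquad\text{if $\mu$ is optimal and $\mu_x>0$.} \label{eq_lagrange}
\end{equation}
By (\ref{eq_M}) we have $M(C)=F(b/n)\,n^{t+1}/(t+1)!+\mathcal{O}(n^t)$ for fixed $q$ and $t$, so that
$$
  M_q(k+t,k)=\frac{\lambda_q(t)}{(t+1)!}\,k^{t+1}+\mathcal{O}\!\left(k^t\right).
$$

\begin{lemma}
  \label{lemma_values}
  Let $\pi=\prod_{i=1}^{t-1}(1-q^{-i})$. For the uniform distributions on a projective base, on $\AG(t-1,q)$, and on $\PG(t-1,q)$, the values of $F$ are, respectively,
  $$
    \frac{t!}{(t+1)^t},\qquad \pi\cdot\frac{(q-1)^t-(-1)^t}{q^t},\qquad \pi\cdot\left(\frac{1-q^{-1}}{1-q^{-t}}\right)^t.
  $$
\end{lemma}
\begin{proof}
  The first value is clear. In the affine case $B=\pi$. The affine points that complete a given basis correspond to the $\left((q-1)^t-(-1)^t\right)/q$ vectors in $(\mathbb{F}_q^*)^t$ with coordinate sum $1$, and there are $q^{t-1}$ affine points. In the projective case $B=\pi(1-q^{-t})^{1-t}$, and a basis is completed by $(q-1)^{t-1}$ of the $(q^t-1)/(q-1)$ points.
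\end{proof}

The next lemma takes us from the leading term to the exact shape of the extremal codes.

\begin{lemma}
  \label{lemma_transfer}
  Let $S$ be a set of points whose stabilizer in $\PGL(t,q)$ is $2$-transitive on $S$. Assume that the uniform distribution on $S$ is, up to $\PGL(t,q)$, the only optimal distribution, and that it satisfies $g(x)<\lambda_q(t)$ for all $x\notin S$. If $n$ is sufficiently large, then every extremal $[n,n-t]_q$ code is a balanced repetition of an image of $S$.
\end{lemma}
\begin{proof}
  Suppose that there is a sequence of counterexamples with $n\to\infty$. We may assume that $(b_x/n)_x$ converges. The limit $\mu$ has total mass at most $1$ and satisfies $F(\mu)=\lambda_q(t)$. By homogeneity its mass is $1$, so we may assume that $\mu$ is uniform on $S$.

  Replacing a column $x\notin S$ by a point of $S$ increases $M(C)$ by $\left(\lambda_q(t)-g(x)+o(1)\right)n^t/t!$. The same holds for a zero column if we put $g(0)=0$. So, for large $n$, all columns lie in $S$.

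  Let $\Pi$ be the right-hand side of (\ref{eq_M}) as a polynomial in $(b_x)_{x\in S}$. Choose $x,y\in S$ with $D=b_x-b_y$ maximal. Then $2\le D=o(n)$. Along the direction that moves a column from $x$ to $y$ the polynomial $\Pi$ has degree at most two. Hence this move changes $\Pi$ by the value of $\partial_y\Pi-\partial_x\Pi$ at the midpoint of the move. We expand this expression around the point with all coordinates equal to $n/\#S$. There all first derivatives of $\Pi$ agree, all pure second derivatives are $1$, and all mixed second derivatives have a common value $h$. Any two points of $S$ lie in a projective base contained in $S$, so $h$ has order $n^{t-1}$. The change equals
  $$
    (h-1)(D-1)+\mathcal{O}\!\left(n^{t-2}D^2\right).
  $$
  This is positive for large $n$, a contradiction.
\end{proof}

We also need a known bound for bases.

\begin{lemma}[\cite{EIL}]
  \label{lemma_bases}
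  Let $q=2$ and let $\beta_t$ be the maximum of $B$. If $\mu$ is supported on at most $N$ points, where $N\ge t$, then $B(\mu)\le\beta_{t-1}(1-1/N)^{t-1}$. In particular, $\beta_2=2/3$ and $\beta_3=24/49$.
\end{lemma}
\begin{proof}
  Projecting from $X_1$ gives $B(\mu)\le\beta_{t-1}\sum_x\mu_x(1-\mu_x)^{t-1}$. The function $y(1-y)^{t-1}$ is concave and increasing on $[0,1/t]$ and decreasing on $[1/t,1]$. So it lies below its tangent at $1/N$, which gives the bound. Starting from $\beta_1=1$ we obtain the stated values, which uniform distributions attain.
\end{proof}

\section{Sharp bounds for the leading term}

We begin with binary codes. The value $\lambda_2(4)$ is needed for the case $t=5$.

\begin{proposition}
  \label{prop_binary_3_4}
  For $q=2$ and $t\in\{3,4\}$ the optimal distributions are the uniform distributions on projective bases. Thus $\lambda_2(3)=3/32$ and $\lambda_2(4)=24/625$.
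\end{proposition}
\begin{proof}
  Let $\mu$ be optimal with support $S$, and let $N=\#S\ge t+1$. It suffices to show $N=t+1$, since then $S$ is a projective base and the AM--GM inequality applies. Every basis is completed by exactly one point. Hence (\ref{eq_lagrange}) gives $NF(\mu)=\sum_{x\in S}g(x)\le B(\mu)$, and so
  $$
    F(\mu)\le\beta_{t-1}(N-1)^{t-1}/N^t.
  $$
  The right-hand side is strictly decreasing for $N\ge t$. For $t=3$ and $N=4$ it equals $3/32$, which settles $t=3$. For $t=4$ and $N=9$ it is less than $24/625$. So let $t=4$ and $N\le8$.

  For each of the $15$ planes $H$ put $w_H=\#(S\setminus H)$. We claim that $w_H\le3$ for some $H$. For $N\le7$ this follows from $\sum_Hw_H=8N$. For $N=8$ we have $\sum_Hw_H=64$ and $\sum_Hw_H^2=288$, that is, $\sum_H(w_H-4)=4$ and $\sum_H(w_H-4)^2=16$. If all $w_H$ were at least $4$, then one of them would be $8$. In that case no five points of $S$ sum to zero, contrary to $F(\mu)>0$.

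  Fix such a plane $H$. Every projective base has a positive even number of points outside $H$, so those in $S$ have exactly two. Let $x_i$ be the points of $S\setminus H$, let $\omega$ be their total mass, and put $y_i=\mu_{x_i}/\omega$. Let $\gamma_{ij}$ be the probability that three samples of $\mu$ conditioned on $H$ form a basis of $H$ with sum $x_i+x_j$. Then
  $$
    \frac{24}{625}\le F(\mu)=10\,\omega^2(1-\omega)^3\,\Sigma\le\frac{216}{625}\,\Sigma,\qquad\text{where }\Sigma=\sum_{i<j}2y_iy_j\gamma_{ij}.
  $$
  Thus $\Sigma\ge1/9$. A triple counted by $\gamma_{ij}$ projects from $x_i+x_j$ onto the three points of a line, so $\gamma_{ij}\le2/9$.

  Suppose that $w_H=3$ and $y_1\ge y_2\ge y_3>0$. The sums $x_i+x_j$ are distinct and $\#(S\cap H)\le5$. So Lemma~\ref{lemma_bases} gives $\sum\gamma_{ij}\le\frac23\left(\frac45\right)^2<\frac49$, and
  $$
    \Sigma\le2y_1(y_2-y_3)\gamma_{12}+2y_1y_3\sum\gamma_{ij}<\tfrac49\,y_1(y_2+y_3)\le\tfrac19,
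  $$
  a contradiction. Hence $w_H=2$, and $\Sigma\ge1/9$ forces $\gamma_{12}=2/9$. This means that $u=x_1+x_2$ is not in $S$, that each of the three lines of $H$ through $u$ meets $S$, and that every choice of one point of $S$ from each line has sum $u$. Exchanging a point $p$ for $p+u$ would change this sum. So each line contains only one point of $S$, and $N=5$.
\end{proof}

For $t=5$ the projective base gives $F=5/324\approx0.0154$ and is no longer optimal.

\begin{theorem}
  \label{thm_binary_5}
  For $q=2$ and $t=5$ the optimal distributions are the uniform distributions on complements of hyperplanes. Thus $\lambda_2(5)=315/16384\approx0.0192$.
\end{theorem}
\begin{proof}
  Let $\mu$ be optimal, so that $F=F(\mu)\ge315/16384$ by Lemma~\ref{lemma_values}. Let $x$ be a point of largest mass and let $\nu$ be $\mu$ conditioned on the other points. Put
  $$
    z=\frac{\mu_x}{1-\mu_x}\qquad\text{and}\qquad v=\sum_y\nu_y^2.
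  $$
  Then $\nu_y\le z$ for all $y$, and $v\le z$. Let $Y_1,\dots,Y_5$ be independent samples from $\nu$, and let $G$ be the probability that they form a projective base together with $x$. By (\ref{eq_lagrange}) we have $G=(1+z)^5F$. Projecting from $x$ shows $G\le\lambda_2(4)=24/625$. Hence $(1+z)^5<2$ and $z<0.15$. We now derive two further bounds for $G$, one useful for small $v$ and one for large $v$.

  The number $G$ is the sum of $\nu_{y_1}\cdots\nu_{y_5}$ over a symmetric set of tuples in which $y_1,\dots,y_4$ determine $y_5$. We apply $2\nu_{y_4}\nu_{y_5}\le\nu_{y_4}^2+\nu_{y_5}^2$ and then project from the line through $x$ and $y=y_4$. This gives
  \begin{equation}
    G\le\sum_y\nu_y^2\,\mathbb{P}(x,y,Y_1,Y_2,Y_3\text{ form a basis})\le\frac{24}{49}\sum_y\nu_y^2(1-\nu_y)^3\le\frac{24}{49}\,v(1-v)^3. \label{eq_first}
  \end{equation}
  The last step is Jensen's inequality, as $u(1-u)^3$ is concave on $[0,1/2]$.

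  Next put $Z_i=Y_i+x\ne0$. For a uniformly random $a\in\mathbb{F}_2^5$ let $\xi=\sum_y\nu_y(-1)^{a\cdot(y+x)}$. Then $\xi\le1$ and $\E\xi^j=\mathbb{P}(Z_1+\dots+Z_j=0)$. In particular,
  $$
    \E\xi=0,\qquad\E\xi^2=v,\qquad\E\xi^3=6\sum_L\rho_L,
  $$
  where $L$ runs through the lines and $\rho_L=\prod_{u\in L}\nu_{u+x}$ (with $\nu_0=0$). In the event counted by $G$ the $Z_i$ are distinct and have sum zero. Five nonzero vectors with sum zero that are not distinct consist of the three points of a unique line $L$ and two more copies of some point $u$. They can be ordered in $60$ ways if $u\notin L$ and in $20$ ways if $u\in L$. These tuples have total probability
  $$
    \sum_L\rho_L\Big(60v-40\sum_{u\in L}\nu_{u+x}^2\Big)\ge\left(10v-20z^2\right)\E\xi^3.
  $$
  Since $\E\xi^3\ge0$, we obtain
  \begin{equation}
    G\le\E\!\left(\xi^5-\kappa\xi^3\right)\qquad\text{for all }\kappa\le10v-20z^2. \label{eq_second}
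  \end{equation}

  To compare these bounds we write
  $$
    v=\frac{1+d}{15},\qquad z=\frac{1+e}{15},\qquad\Gamma=15^4G,\qquad\sigma=30d-8e-4e^2.
  $$
  Then $-1<d\le e<5/4$ and $10v-20z^2=(26+\sigma)/45$. The lower bound for $F$ and (\ref{eq_first}) become
  $$
    1344\left(1+\frac{e}{16}\right)^5\le\Gamma\le\frac{24}{49}\left(2744+2156d-546d^2+41d^3-d^4\right)\le1344+1056d-240d^2.
  $$
  Bernoulli's inequality gives $420d\le420e\le1056d$. Hence $0\le d\le e$ and $d\ge0.39e$. It follows that
  \begin{equation}
    \Gamma\ge1344+420e+52e^2, \label{eq_lower}
  \end{equation}
  and then $1056d\ge420e+52e^2+240d^2\ge420e+88e^2$. Therefore
  $$
    \sigma\ge3.9e-1.5e^2\ge2e.
  $$

  Suppose that $\sigma\ge8$. Then we may take $\kappa=3/4$ in (\ref{eq_second}). From
  $$
    \xi^5-\tfrac34\xi^3-\tfrac14\xi^2=(\xi-1)\,\xi^2\left(\xi+\tfrac12\right)^2\le0
  $$
  we get $G\le v/4\le z/4$. The function $z/(1+z)^5$ increases on $[0,1/4]$ and $1.15^5>2$. So $F<0.15/8<315/16384$, a contradiction.

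  Thus $\sigma<8$. Put $\tau=\min\{\sigma,5\}$, $\kappa=(26+\tau)/45$, and $c=(68-5\tau)/225$. Since $c\ge43/225>(13/30)^2$, the last factor of
  \begin{align*}
    P(\xi)&=(\xi-1)\left(\xi+\tfrac1{15}\right)^2\left(\xi^2+\tfrac{13}{15}\xi+c\right)\\
    &=\xi^5-\kappa\xi^3-\left(\tfrac{392}{3375}+\tfrac{13}{15}c\right)\xi^2-\left(\tfrac{13}{3375}+\tfrac{29}{225}c\right)\xi-\tfrac{c}{225}
  \end{align*}
  is positive, so that $P(\xi)\le0$. Taking expectations and using (\ref{eq_second}) yields
  \begin{equation}
    \Gamma\le1344+1276d-\tau(70+65d)+15^4\,\E P(\xi). \label{eq_third}
  \end{equation}
  If $5<\sigma<8$, then $30d<8+8e+4e^2\le8+13e$. So (\ref{eq_third}) gives $\Gamma\le994+951d<1248+413e$, contrary to (\ref{eq_lower}). Hence $\tau=\sigma$. We have $1276d=\frac{1276}{30}(\sigma+8e+4e^2)\le43\sigma+341e+171e^2$. With $\sigma\ge2e$ and $65d\ge25e$ we get
  $$
    \Gamma\le1344+341e+171e^2-\sigma(27+65d)\le1344+287e+121e^2.
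  $$
  Now (\ref{eq_lower}) implies $133e\le69e^2$. As $e<5/4$, we conclude $e=d=\sigma=0$.

  So $v=z=1/15$, and $\mu$ is uniform on a set $S$ of $16$ points. Moreover, (\ref{eq_lower}) and (\ref{eq_third}) force $\E P(\xi)=0$, so $\xi$ only takes the values $1$ and $-1/15$. Since $\E\xi=0$, the value $1$ occurs for two of the $32$ vectors $a$. For the nonzero one, the $16$ vectors of $S+x$ make up the subspace $a^\perp$. As $0\notin S$, the set $S$ is the complement of $a^\perp$.
\end{proof}

The real-valued part of \cite[Conjecture 4.10]{CK} states that $\lambda_2(t)=t!/(t+1)^t$. We can now decide it for every $t\ge3$ except $t=6$.

\begin{corollary}
  The equation $\lambda_2(t)=t!/(t+1)^t$ holds for $t\in\{3,4\}$. It fails for $t=5$ and for all $t\ge7$.
\end{corollary}
\begin{proof}
  The first part is Proposition~\ref{prop_binary_3_4}. The sequence $2^tt!/(t+1)^t$ is decreasing. It is below $0.5$ for $t=5$ and below $0.24$ for $t=8$. As $\pi>0.288$, Lemma~\ref{lemma_values} gives $2^t\lambda_2(t)>0.288$ for all $t$ and $2^t\lambda_2(t)>0.576$ for odd $t$.
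\end{proof}

For large $t$ the failure can also be read off from the random coding bound of \cite{AB}.

We turn to larger fields. If $X_1,\dots,X_{t+1}$ span the space, then exactly one subfamily of them is minimally dependent. Let $f_j$ be the probability that they span and that this subfamily is a prescribed one of size $j$. By symmetry $f_j$ is well defined, and $f_{t+1}=F(\mu)$.

Let $\E'$ denote the expectation in which the outcomes with dependent $X_1,\dots,X_{t-2}$ contribute zero. For the other outcomes let $W$ be the span of these points. The $q+1$ hyperplanes $H\supseteq W$ give masses $\mu(H\setminus W)$ with sum $Y=1-\mu(W)$. Let $s_2$ and $s_3$ be their second and third elementary symmetric functions. The inequalities of Newton and Maclaurin give
\begin{equation}
  3s_3\le\frac{q-1}{q+1}\,Ys_2\qquad\text{and}\qquad2s_2\le\frac{q}{q+1}\,Y^2. \label{eq_newton}
\end{equation}
Both are equalities if the $q+1$ masses agree, and the second one only then.

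\begin{lemma}
  \label{lemma_identity}
  Put $u=\mu(W)$. For $t=3$ we have $F(\mu)=\E'\left(9s_3-Ys_2+2us_2\right)$. For $t=4$ we have $F(\mu)=\E'\left(12s_3-2Ys_2+(6u-4w)s_2\right)$, where $w=\mu_{X_1}+\mu_{X_2}$.
\end{lemma}
\begin{proof}
  Project the last three samples from $W$ to a line. Given $W$, they have three distinct images with probability $6s_3$. In this case the dependent subfamily contains all three. The first two have the same image and the third another one with probability $Ys_2-3s_3$. In this case it contains the first two but not the third. The first lies in $W$ and the other two have distinct images with probability $2us_2$. In this case it contains only the first of the three. Sorting by the samples among $X_1,\dots,X_{t-2}$ that it contains, we obtain for $t=3$
  $$
    f_4+f_3=\E'(6s_3),\qquad f_3+f_2=\E'(Ys_2-3s_3),\qquad f_2=\E'(2us_2),
  $$
  and for $t=4$
  $$
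    f_5+2f_4+f_3=\E'(6s_3),\quad f_4+2f_3+f_2=\E'(Ys_2-3s_3),\quad f_3+2f_2=\E'(2us_2).
  $$
  For $t=4$ we also have $2f_2=\E'(2ws_2)$, by requiring $X_3\in\{X_1,X_2\}$ in the last event. It remains to solve for $f_{t+1}$.
\end{proof}

For $t=3$ we have $B(\mu)=\E'(2s_2)$. So, for $0\le\varepsilon\le\frac{q-2}{q+1}$, Lemma~\ref{lemma_identity} and (\ref{eq_newton}) imply
\begin{align}
  F(\mu)-\varepsilon B(\mu)&\le\E'\left(2s_2\left(\frac{q-2+3u}{q+1}-\varepsilon\right)\right)\notag\\
  &\le\frac{q}{q+1}\sum_x\mu_x(1-\mu_x)^2\left(\frac{q-2+3\mu_x}{q+1}-\varepsilon\right). \label{eq_plane}
\end{align}
Equality holds for the uniform distributions on $\PG(2,q)$ and on $\AG(2,q)$.

\begin{proposition}
  \label{prop_plane}
  Let $t=3$. For $q=3$ the optimal distributions are the uniform distributions on complements of lines. For $q\ge4$ the only optimal distribution is the uniform distribution on $\PG(2,q)$.
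\end{proposition}
\begin{proof}
  We use (\ref{eq_plane}) with $\varepsilon=0$. Let $q=3$. On $[0,1]$ the function $(1-y)^2(1+3y)$ has its unique maximum at $y=1/9$, so $F(\mu)\le16/81$. Equality requires that $\mu$ is uniform on nine points and that every line through one of them contains exactly three. Then only $12$ of the $13$ lines meet the support, which is thus the complement of the remaining line.

  Let $q\ge4$, $a=1/(q^2+q+1)$, and $\varphi(y)=y(1-y)^2(q-2+3y)$. We have $\varphi(y)=\varphi(a)+\varphi'(a)(y-a)+(y-a)^2\tilde\varphi(y)$ with
  $$
    \tilde\varphi(y)=7-2q+(q-8)(y+2a)+3(y^2+2ay+3a^2).
  $$
  The function $\tilde\varphi$ is convex. Its values $\tilde\varphi(0)=3-q-(q-4)(1-2a)-a(8-9a)$ and $\tilde\varphi(1)=2-q+2a(q-5)+9a^2$ show that
  \begin{equation}
    \tilde\varphi(y)\le3-q<0\qquad\text{for }0\le y\le1. \label{eq_phi}
  \end{equation}
  Since $\sum_x(\mu_x-a)=0$, the sum $\sum_x\varphi(\mu_x)$ is maximal only if all $\mu_x$ equal $a$.
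\end{proof}

\begin{proposition}
  \label{prop_space}
  For $t=4$ and all sufficiently large $q$, the only optimal distribution is the uniform distribution on $\PG(3,q)$.
\end{proposition}
\begin{proof}
  Lemma~\ref{lemma_identity} and (\ref{eq_newton}), together with $w\le u$, give $F(\mu)\le\frac{q}{(q+1)^2}\,\E'\Psi(u,w)$, where
  $$
    \Psi(u,w)=(1-u)^2\big(q-3+(2q+6)u-(2q+2)w\big).
  $$
  Equality holds for the uniform distribution. Let $a$ and $h$ be the masses that it gives to a point and to a plane, and put $u_0=(q+1)a$ and $w_0=2a$.

  Now let $\mu$ be optimal. All asymptotic notation refers to $q\to\infty$. We write $\Delta$ for the value of a quantity at $\mu$ minus its value at the uniform distribution, and put $\delta=\Delta p_2=\sum_x(\mu_x-a)^2$. Let $\eta\ge h$ be the largest mass of a plane. By Lemma~\ref{lemma_values} we have $\eta^5\le1-F(\mu)=o(1)$. In particular, $\Delta p_3=\sum_x(\mu_x-a)^2(\mu_x+2a)$ lies between $0$ and $3\eta\delta$.

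  Let $\rho$ be the probability that three samples are dependent. Counting the planes $H$ through one, two, and three samples gives
  $$
    \sum_H\mu(H)=q^2+q+1,\quad\sum_H\mu(H)^2=q+1+q^2p_2,\quad\sum_H\mu(H)^3=1+q\rho+q^2p_3.
  $$
  Hence $\sum_H(\mu(H)-h)^2=q^2\delta$ and
  $$
    q\,\Delta\rho\le\sum_H(\mu(H)-h)^2(\mu(H)+2h)\le3\eta q^2\delta.
  $$
  From $\E'1=1-p_2$, $\E'u=\rho-p_2$, and $\E'w=2(p_2-p_3)$ we now obtain
  $$
    \E'(u-u_0)\le3\eta q\delta\qquad\text{and}\qquad\E'(w-w_0)=(2+o(1))\delta.
  $$
  Moreover, $\E'(w-w_0)^2\le4\sum_x\mu_x(\mu_x-a)^2\le4\eta\delta$.

  We have $\Psi_u=(1-u)\big(12-(6q+18)u+(4q+4)w\big)$. So at $(u_0,w_0)$ we get $\Psi=(1+o(1))q$, $\Psi_u=12+o(1)$, and $\Psi_w=-(2+o(1))q$. On $[0,\eta]^2$ we have $\Psi_{uu}=-(6+o(1))q$, $\Psi_{uw}=(4+o(1))q$, and $\Psi_{ww}=0$. Thus the remainder of the first order Taylor expansion at $(u_0,w_0)$ is at most
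  $$
    -2q(u-u_0)^2+5q\,|u-u_0|\,|w-w_0|\le4q(w-w_0)^2.
  $$
  Adding up, we find
  $$
    \Delta\E'\Psi\le\big(-1+39\eta-4+16\eta+o(1)\big)q\delta=-(5+o(1))q\delta.
  $$
  As $\mu$ is optimal, this forces $\delta=0$ for large $q$.
\end{proof}

We remark that over no field is the projective geometry optimal for all $t$. For odd $t$ the ratio of the last two values in Lemma~\ref{lemma_values} is $\left(1+(q-1)^{-t}\right)(1-q^{-t})^t$, which exceeds $1$ once $t$ is large in terms of $q$.

\section{Exact values for small redundancy}

\begin{theorem}
  \label{thm_structure}
  Let $q$, $t$, and $S$ be as in a row of Table~\ref{table_sets}. If $n$ is sufficiently large in terms of $q$, then every extremal $[n,n-t]_q$ code is a balanced repetition of a set of type $S$.
\end{theorem}

\begin{table}[htbp]
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
$t$ & $q$ & $S$\\ \hline
$3$ & $2$ & projective base\\
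$3$ & $3$ & $\AG(2,3)$\\
$3$ & $q\ge4$ & $\PG(2,q)$\\ \hline
$4$ & $2$ & projective base\\
$4$ & sufficiently large & $\PG(3,q)$\\ \hline
$5$ & $2$ & $\AG(4,2)$\\ \hline
\end{tabular}
\end{center}
\caption{The parity check columns of long extremal codes}
\label{table_sets}
\end{table}

\begin{proof}
  We apply Lemma~\ref{lemma_transfer}. All listed sets have $2$-transitive stabilizers, and the optimal distributions were determined in the previous section. It remains to check $g(x)<\lambda_q(t)$ for $x\notin S$. In the binary cases every basis in $S$ has its sum in $S$, so $g(x)=0$. In $\AG(2,3)$ a triangle is completed by exactly one of the four points at infinity. By symmetry $g(x)=B/4=4/27<16/81$.
\end{proof}

For $t\in\{3,4\}$ and sufficiently large $n$, Equation~(\ref{eq_M}) now gives
$$
  M_2(n,n-t)=\prod_{i=0}^tn_i+\sum_{i=0}^t\binom{n_i}{2},\qquad\text{where }n_i=\left\lfloor\frac{n+i}{t+1}\right\rfloor.
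$$
For $t=3$ this has the leading term predicted by \cite[Conjecture 4.8]{CK}, but not the exact value. For example, at $k=40$ the code proposed there has $12521$ minimal codewords, while the balanced repetition has $13520$. Similarly, $M_3(9m,9m-3)=54m^4+12m^3+9\binom m2$ for sufficiently large $m$.

For $\AG(4,2)$ the number of minimal codewords also depends on which points receive the larger multiplicity.

\begin{theorem}
  \label{thm_formula}
  Write $n=16m+\epsilon s$ with $\epsilon\in\{1,-1\}$ and $0\le s\le8$. Let $(\alpha,\gamma)=(0,0)$ for $s\le5$, and let $(\alpha,\gamma)=(0,1),(2,3),(5,7)$ for $s=6,7,8$, respectively. If $n$ is sufficiently large, then
  \begin{align*}
    M_2(n,n-5)={}&448m^6+168\epsilon s\,m^5+\left(56\tbinom s2+140\right)m^4+\epsilon\left(16\tbinom s3+35s\right)m^3\\
    &+\left(4\tbinom s4-4\alpha+7\tbinom s2+8\right)m^2\\
    &+\epsilon\left(\tbinom s5-(s-4)\alpha+\tbinom s3+s\right)m-8m+\gamma+\tfrac{(1-\epsilon)s}{2}.
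  \end{align*}
\end{theorem}
\begin{proof}
  By Theorem~\ref{thm_structure} it suffices to consider the codes with $b_x=m+\epsilon$ on an $s$-subset $R$ of $\AG(4,2)$ and $b_x=m$ on the other affine points. The circuits in $\AG(4,2)$ are $140$ affine planes and $448$ projective bases. A set of one, two, or three points lies in $35$, $7$, or $1$ planes and in $168$, $56$, or $16$ projective bases. An independent set of four or five points lies in $4$ or $1$ projective bases.

  For the moment let $\alpha$ be the number of affine planes in $R$ and $\gamma$ the number of all circuits in $R$. A dependent $5$-set contains exactly one plane. So $R$ has $\binom s4-\alpha$ independent $4$-subsets and $\binom s5-(s-4)\alpha$ independent $5$-subsets. Expanding (\ref{eq_M}) in powers of $m$ gives the stated expression. For large $m$ we thus have to minimize $\alpha$ first and then maximize $\gamma$.

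  The linear dependencies among the points of $R$ form a code of length $s$ and some dimension $j\ge s-5$. Its nonzero weights are even and at least $4$. Exactly $\alpha$ of its words have weight $4$, and $\gamma\le2^j-1$. Summing all weights gives $4\alpha+6(2^j-1-\alpha)\le s2^{j-1}$, that is,
  $$
    \alpha\ge(12-s)2^{j-2}-3.
  $$
  Hence $\alpha$ is at least the stated value, with equality only if $j=\max\{0,s-5\}$. In that case $\gamma$ is at most the stated value.

  For $s\le5$ both values are attained by an independent set. For $s=6,7,8$ take the codes generated by
  $$
    \{111111\},\qquad\{1111000,\ 0001111\},\qquad\{11110000,\ 11001100,\ 10100011\}.
  $$
  Their nonzero words have weight $4$ or $6$ and are therefore minimal, and $0$, $2$, and $5$ of them have weight $4$. Each of these codes has a parity check matrix with distinct columns and five rows, one of which is the all-one vector. Its columns form the required set $R$.
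\end{proof}

For the Hamming codes of redundancy $3$ we can dispense with the assumption that the length is large.

\begin{proposition}
  Let $q\ge4$, $N=q^2+q+1$, and $n=mN$. For every $m\ge1$ we have
  $$
    M_q(n,n-3)=N\left(\frac{q^3(q+1)(q-1)^2}{24}\,m^4+\binom{q+1}{3}m^3+\binom m2\right).
  $$
  In particular, the $[N,N-3]_q$ Hamming code is extremal.
\end{proposition}
\begin{proof}
  By (\ref{eq_M}) the right-hand side is the value for the balanced repetition of $\PG(2,q)$. Let $C$ be any $[n,n-3]_q$ code. Replacing a zero column by a copy of a nonzero one does not decrease $M(C)$, so assume $b_0=0$. Put $\mu=b/n$ and $\varepsilon=4/n\le4/21$. Three samples are distinct and collinear with probability $1-3p_2+2p_3-B(\mu)$. So (\ref{eq_M}) reads
  $$
    \frac{24M(C)+12n}{n^4}=F(\mu)-\varepsilon B(\mu)+\varepsilon(1-3p_2+2p_3)+\tfrac34\varepsilon^2p_2.
  $$
  Let $\theta=q/(q+1)$, and let $a$, $\varphi$, and $\tilde\varphi$ be as in the proof of Proposition~\ref{prop_plane}. By (\ref{eq_plane}) the last expression is at most $\varepsilon+\sum_x\psi(\mu_x)$, with equality for uniform $\mu$, where
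  $$
    \psi(y)=\frac{\theta\,\varphi(y)}{q+1}-\varepsilon\theta y(1-y)^2+\varepsilon(2y^3-3y^2)+\tfrac34\varepsilon^2y^2.
  $$
  The difference between $\psi$ and its tangent at $a$ is $(y-a)^2$ times
  $$
    \frac{\theta\,\tilde\varphi(y)}{q+1}+\varepsilon\big((2-\theta)(y+2a)+2\theta-3\big)+\tfrac34\varepsilon^2.
  $$
  On $[0,1]$ the first summand is at most $-4/25$ by (\ref{eq_phi}). The second is at most $\varepsilon\left(3a-\frac1{q+1}\right)<0$, and the third is less than $4/25$. So $\psi$ lies below its tangent, and $\sum_x\psi(\mu_x)$ is largest for uniform $\mu$.
\end{proof}

We have proved Theorem~\ref{thm_formula} only for large $n$. However, for $n=6,\dots,15$ its formula gives exactly the ten values (\ref{eq_diagonal}) that were found in \cite{CK} by exhaustive enumeration. This leads us to the following.

\begin{conjecture}
  The formula of Theorem~\ref{thm_formula} holds for all $n\ge6$. In particular, $M_2(16,11)=588$.
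\end{conjecture}

\begin{thebibliography}{99}

\bibitem{Agrell} E. Agrell. Voronoi regions for binary linear block codes. \emph{IEEE Transactions on Information Theory}, vol. 42, pp. 310--316, 1996.

\bibitem{Maxmin2} A. Alahmadi, R.E.L. Aldred, R. dela Cruz, P. Sol\'e and C. Thomassen. The maximum number of minimal codewords in an $[n,k]$-code. \emph{Discrete Mathematics}, vol. 313, pp. 1569--1574, 2013.

\bibitem{Maxmin} A. Alahmadi, R.E.L. Aldred, R. dela Cruz, P. Sol\'e and C. Thomassen. The maximum number of minimal codewords in long codes. \emph{Discrete Applied Mathematics}, vol. 161, pp. 424--429, 2013.

\bibitem{Alon} N. Alon. Erasure list-decodable codes and Tur\'an hypercube problems. \emph{Finite Fields and Their Applications}, vol. 100, 102513, 2024.

\bibitem{AB} A. Ashikhmin and A. Barg. Minimal vectors in linear codes. \emph{IEEE Transactions on Information Theory}, vol. 44, pp. 2010--2017, 1998.

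\bibitem{CK} R. dela Cruz and S. Kurz. On the maximum number of minimal codewords. arXiv:2010.10762, 2020. Statements are cited as in this version.

\bibitem{Delsarte} P. Delsarte. An algebraic approach to the association schemes of coding theory. \emph{Philips Research Reports Supplements}, no. 10, 1973.

\bibitem{DSL} G. D\'osa, I. Szalkai and C. Laflamme. The maximum and minimum number of circuits and bases of matroids. \emph{Pure Mathematics and Applications}, vol. 15, pp. 383--392, 2004.

\bibitem{EIL} D. Ellis, M.-R. Ivan and I. Leader. The maximum number of bases in a family of vectors. arXiv:2502.07768, 2025.

\bibitem{FF} P. Frankl and Z. F\"uredi. Extremal problems whose solutions are the blowups of the small Witt-designs. \emph{Journal of Combinatorial Theory, Series A}, vol. 52, pp. 129--147, 1989.

\bibitem{Kovacevic} M. Kova\v{c}evi\'c. Maximum probability of independence in transitive matroids. arXiv:2605.23291, 2026.

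\bibitem{Massey} J.L. Massey. Minimal codewords and secret sharing. In \emph{Proceedings of the 6th Joint Swedish-Russian International Workshop on Information Theory}, pp. 276--279, 1993.

\bibitem{PWW} J. van der Pol, Z. Walsh and M.C. Wigal. Tur\'an densities for matroid basis hypergraphs. arXiv:2502.03673, 2025.

\bibitem{Sidorenko} A.F. Sidorenko. The maximal number of edges in a homogeneous hypergraph containing no prohibited subgraphs. \emph{Mathematical Notes}, vol. 41, pp. 247--259, 1987.

\end{thebibliography}

\end{document}
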